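# A Data-Rate Theorem for Koopman Identification of Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system can be stabilized over a digital channel only if the bit rate exceeds its entropy. We prove that a threshold of the same kind governs nonlinear identification. An unknown $L$-Lipschitz map of the $n$-dimensional cube, with $L>1$, is observed along one trajectory of length $T$. Each snapshot is reduced to $nb$ bits by a memoryless quantizer, which may use dither but receives no feedback. We determine, up to logarithmic factors, the smallest worst-case one-step prediction error along the trajectory, over all such quantizers and all estimators of the Koopman operator. It is $T^{-1/n}$ if $2^b>L$ and $T^{-1/(2n)}$ if $2^b<L$. Thus the sample complexity is squared when the word length falls below $\log_2L$, and elsewhere the word length has no effect on the exponent. The slow exponent persists for quantizers with $o(\log T/\log\log T)$ bits of memory. For $L>2$, the standard uniform dither quantizer misses the fast exponent at every fixed word length. The case $2^b=L$ is left open.

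**Index Terms.** System identification, Koopman operator, quantization, data-rate theorem.

## I. Introduction

Data-driven identification methods such as Extended Dynamic Mode Decomposition (EDMD) [1] are usually analyzed with real-valued snapshots. On embedded and networked hardware, each snapshot is a short binary word. For stabilization, the cost of this restriction is described by the data-rate theorem: the task is feasible above a critical bit rate and infeasible below it [2].

Maity and Goswami [3] recalled that threshold and asked how quantization affects the identification step that precedes control. They showed that EDMD with a uniform dither quantizer converges to a regularized version of EDMD, and they pointed to the choice of quantizer as an important issue. Their analysis fixes both the quantizer and the estimator. It therefore leaves open whether identification itself has a critical word length, and what the best quantizer can achieve.

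Entropy thresholds are known for estimating the state of a known nonlinear system [4], [5], and for deciding between given models [4]. Those encoders have memory and use the model. Identification from quantized measurements has mainly been studied for parametric models [6], with recent work on threshold design [7]. McGoff and Nobel [8] study consistency for a fixed partition. In distributed statistics, sharp rates under bit constraints are known for independent samples [9]–[11]. There the effective sample size varies continuously with the bit budget [11].

In this paper we show that identification does have a critical word length. For $L$-Lipschitz maps and memoryless quantizers without feedback, accuracy $\delta$ requires about $\delta^{-n}$ snapshots when $b>\log_2L$ and about $\delta^{-2n}$ when $b<\log_2L$. At the critical point the total rate is $n\log_2L$, the standard upper bound on the topological entropy of such maps. To our knowledge, no sharp threshold of this kind was known.

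Above the threshold, a decoder can follow the trajectory through randomly labeled cells, so a single wrong transition can expose a wrong model. Below it, a system can use its surplus entropy as a secret key that conceals the state from every quantizer. The decoder then sees values of the map but cannot tell at which points they were taken.

Several tools are borrowed. Random labeling is Slepian–Wolf binning [12], and non-monotone and modulo quantizers appear in [13], [14]. We combine scales in the manner of Lepski [15]. The concealment step is a soft-covering argument in the spirit of Wyner [16], measured by maximal leakage [17]. The final $\chi^2$ estimate follows [9], [10].

Section II gives background and Section III states the problem. Section IV presents the results for the two rate regimes. Section V applies them to two examples, and Section VI concludes. The longer proofs are in the Appendix.

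*Notations:* $\|\cdot\|$ is the maximum norm and $X=[0,1]^n$. We write $\Lambda=\lceil\log T\rceil$, $I=\lceil\log_2T\rceil$ and $\delta_i=2^{-i}$. Mutual information is denoted by $\mathrm{MI}$. Positive constants $c,C$ may change from line to line. They depend only on $n,b,L$ unless stated otherwise, and $T$ is assumed to exceed such a constant.

## II. Background

### A. Koopman Operator and EDMD

Consider the system
$$x_{t+1}=f(x_t),\qquad x_t\in X,\qquad t=0,\dots,T-1. \tag{1}$$
Its Koopman operator acts on observables by $\mathcal K\varphi=\varphi\circ f$. EDMD fits a matrix $K$ such that $\varphi(x_{t+1})\approx K\varphi(x_t)$ for a dictionary $\varphi$. A linear read-out of $K\varphi(x)$ then gives a one-step predictor $\hat f(x)$.

### B. Lipschitz Systems

Let $\mathcal F_L$ be the set of maps $f:X\to X$ with $\|f(x)-f(y)\|\le L\|x-y\|$. Its trajectories have a simple description.

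**Lemma 1.** *A sequence $x_0,\dots,x_T$ in $X$ is a trajectory of some $f\in\mathcal F_L$ if and only if*
$$\|x_{t+1}-x_{t'+1}\|\le L\|x_t-x_{t'}\|\quad\text{for all } t,t'<T. \tag{2}$$

*Proof.* Necessity is clear. For sufficiency, use McShane's extension $f^j(x)=\min_{t<T}\big(x_{t+1}^j+L\|x-x_t\|\big)$ and clip it to $[0,1]$. ∎

For $\mathcal F\subseteq\mathcal F_L$, let $H(\delta)$ be the logarithm of the size of a smallest $\delta$-net of $\mathcal F$ in the uniform norm. By [18], $H(\delta)\le C\delta^{-n}$ for $\mathcal F_L$. For a bounded subset of the Hölder space $C^\alpha$, $H(\delta)\le C\delta^{-n/\alpha}$, where $C$ also depends on $\alpha$ and the bound.

### C. Dither Quantization

The *uniform dither quantizer* studied in [3] adds independent noise, uniform on $[-\epsilon/2,\epsilon/2]$, to each component. It then rounds to a grid of fixed spacing $\epsilon$. The decoder knows the noise.

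We allow a much larger class. Let $b\ge1$ be an integer and $Q=2^{nb}$. The *dither* $\omega$ is any random element that is independent of the system and known to both the quantizer and the decoder. A *quantizer with $m$ bits of memory* is a sequence of measurable maps
$$(z_t,s_{t+1})=q_t(x_t,s_t,\omega),\qquad z_t\in\{1,\dots,Q\},\quad s_t\in\{0,1\}^m,$$
with $s_0$ fixed. It is *memoryless* if $m=0$. A memoryless quantizer is *componentwise* if it produces $b$ bits from each component of $x_t$ separately.

## III. Problem Statement

An estimator maps $(z_0,\dots,z_T,\omega)$ to a function $\hat f:X\to\mathbb R^n$, on which we impose no regularity beyond measurability. Its error is the mean one-step prediction error along the true trajectory,
$$\mathcal E(\hat f)=\frac1T\sum_{t=0}^{T-1}\|\hat f(x_t)-f(x_t)\|.$$
The quantizer and the estimator may depend on $T$ and on the class of systems, but not on $f$ or $x_0$. No mixing or excitation condition is assumed. We seek
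$$R_T(b,L)=\inf_{\text{memoryless }q}\ \inf_{\hat f}\ \sup_{f\in\mathcal F_L,\ x_0\in X}\mathbb E\,\mathcal E(\hat f).$$

**Remark 1.** This is also the problem of estimating the Koopman operator. For an estimate $\hat{\mathcal K}$, consider
$$\sup_{\varphi\ 1\text{-Lipschitz}}\ \frac1T\sum_{t=0}^{T-1}|\hat{\mathcal K}\varphi(x_t)-\mathcal K\varphi(x_t)|.$$
If $\hat{\mathcal K}\varphi=\varphi\circ\hat f$, this is at most $\mathcal E(\hat f)$. Conversely, applying any $\hat{\mathcal K}$ to the coordinate functions gives a predictor whose error is at most $n$ times this quantity. All rates below therefore hold for the operator error too. The lower bounds cover EDMD with any dictionary, regularization or bias correction.

## IV. Identification with Quantized Data

**Theorem 1 (Data-rate theorem).** *Fix integers $n,b\ge1$ and a real number $L>1$ with $L\ne2^b$. For all large $T$,*
$$\Lambda^{-C}r_T\le R_T(b,L)\le\Lambda^{C}r_T,\qquad r_T=\begin{cases}T^{-1/n},&2^b>L,\\[2pt] T^{-1/(2n)},&2^b<L.\end{cases}$$

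The first case follows from Theorem 2 and Proposition 1 below. The second follows from Theorems 3 and 4.

Both upper bounds combine estimates obtained at different resolutions. Call a time $t$ *bad for $g$ at scale $\delta$* if $\|g(x_t)-x_{t+1}\|>(L+2)\delta$.

**Lemma 2.** *From maps $g_1,\dots,g_I$ one can construct $\hat f:X\to X$ with the following property. If each $g_i$ has at most $\beta_iT$ bad times at scale $\delta_i$, then*
$$\mathcal E(\hat f)\le \frac CT+C\sum_{i=1}^I\delta_i\beta_i .$$

*Proof.* Let $B_j(x)$ be the closed cube with center $g_j(x)$ and radius $(L+2)\delta_j$. Take the largest $i\ge0$ for which the box $X\cap B_1(x)\cap\dots\cap B_i(x)$ is nonempty, and let $\hat f(x)$ be its center.

If $t$ is bad for none of $g_1,\dots,g_j$, then both $x_{t+1}$ and $\hat f(x_t)$ lie in $B_j(x_t)$. Hence the error at $t$ is at most $4(L+2)\delta_i$, where $i$ is the first index for which $t$ is bad. If there is no such index, the error is at most $2(L+2)\delta_I$. Summing over $t$ proves the claim. ∎

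### A. High-Rate Regime

The quantizer for this regime partitions $X$ into fine cells using a dithered grid. It gives each cell an independent random $nb$-bit label, which is redrawn at every time step.

**Theorem 2 (High-rate regime result).** *Let $1\le L<2^b$ and $\mathcal F\subseteq\mathcal F_L$. There are a memoryless quantizer and an estimator such that, for all $f\in\mathcal F$ and $x_0\in X$,*
$$\mathbb E\,\mathcal E(\hat f)\le\frac CT+C\sum_{i=1}^I\delta_i\min\Big\{1,\ \frac{\Lambda^4\,(H(c\delta_i)+\Lambda)}{T}\Big\}. \tag{3}$$
*If $2^{b-1}>L+1$, the quantizer can be chosen componentwise.*

*Proof.* See Appendix A. ∎

Since $\min\{1,y\}\le y^p$ for $0<p\le1$, the bound (3) is $O(\Lambda^6T^{-1/n})$ for $\mathcal F_L$. It is $O(\Lambda^6T^{-\min\{1,\alpha/n\}})$ for a $C^\alpha$-bounded subclass. Quantizing the components separately costs at most two extra bits per component.

No further increase of a fixed word length improves the exponent for $\mathcal F_L$.

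**Proposition 1.** *Let $L>1$. Suppose an encoder sees the whole trajectory and sends $nb(T+1)$ bits. Then every estimator has worst-case expected error at least $cT^{-1/n}$ over $\mathcal F_L$.*

The random labels are not a technical convenience, because the usual quantizer cannot reach this rate.

**Proposition 2.** *Let $L>2$. With the uniform dither quantizer of any fixed resolution $\epsilon$, every estimator has worst-case expected error at least $cT^{-1/(n+1)}$ over $\mathcal F_L$. Here $c$ may also depend on $\epsilon$.*

Both propositions are proved in Appendix B.

### B. Low-Rate Regime

One bit per component is always enough for consistency. The method estimates, without bias, the EDMD cross-moment matrix of a dictionary of indicator functions.

**Theorem 3.** *For every $L\ge1$, there are a componentwise quantizer with $b=1$ and an estimator such that $\mathbb E\,\mathcal E(\hat f)\le C\Lambda^4T^{-1/(2n)}$ for all $f\in\mathcal F_L$ and $x_0\in X$.*

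*Proof.* The dither consists of independent uniform indices $i_t\in\{1,\dots,I\}$ and independent fair signs $\chi_t^j(k)$, $k\in\mathbb Z$. Component $j$ sends $z_t^j=\chi_t^j(\lfloor x_t^j/\delta_{i_t}\rfloor)$.

Fix $i$, and index the cells of side $\delta_i$ by $a\in\{0,\dots,2^i\}^n$. Let $G(a,a')$ count the times $t<T$ at which $x_t$ is in cell $a$ and $x_{t+1}$ is in cell $a'$. An unbiased estimate of this count is
$$\hat G(a,a')=I^2\sum_{t=0}^{T-1}\mathbf 1\{i_t=i_{t+1}=i\}\prod_{j=1}^n z_t^j\,\chi_t^j(a^j)\,z_{t+1}^j\,\chi_{t+1}^j(a'^j).$$
The terms with even $t$ are independent, and so are those with odd $t$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,
$$|\hat G(a,a')-G(a,a')|\le\Delta:=C\Lambda^{5/2}\sqrt T\quad\text{for all } i,a,a'.$$

On cell $a$, let $g_i$ equal $\delta_ia'$, where $a'$ maximizes $\hat G(a,\cdot)$. The successors of the points in cell $a$ occupy at most $(L+2)^n$ cells. So if $a$ is visited more than $2(L+2)^n\Delta$ times, the maximizer has $G(a,a')>0$. In that case $g_i$ errs by at most $(L+1)\delta_i$ at every visit to $a$.

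Thus $g_i$ has at most $C\Delta\delta_i^{-n}$ bad times. In Lemma 2 we may take $\beta_i=\min\{1,C\Delta\delta_i^{-n}/T\}\le(C\Delta/T)^{1/n}/\delta_i$, which gives the result. ∎

The central result is that, below the threshold, no quantizer does substantially better than this one-bit scheme.

**Theorem 4 (Low-rate regime result).** *Let $2^b<L$. For every $m\ge0$, every quantizer with $m$ bits of memory, and every estimator,*
$$\sup_{f\in\mathcal F_L,\ x_0\in X}\mathbb E\,\mathcal E(\hat f)\ \ge\ T^{-1/(2n)}\Lambda^{-C(m+1)} .$$
*Neither $C$ nor the required size of $T$ depends on $m$.*

*Proof.* See Appendix C. ∎

**Remark 2.** By Theorem 4, a memory of $o(\log T/\log\log T)$ bits does not change the exponent. This is nearly sharp, since $O(\log T)$ bits remove the threshold.

To see this, divide time into intervals of length $C\Lambda$ and select one uniformly random time $t$ in each. Store the cells of $x_t$ and $x_{t+1}$ at scale $\delta_I$, and transmit them bit by bit two intervals later. With probability at least $1-1/T$, every dyadic cell that is visited more than $C\Lambda^2$ times contains a transmitted $x_t$. Let $g_i$ use the transmitted successor on each such cell. Then $g_i$ has at most $C\Lambda^2\delta_i^{-n}$ bad times, and Lemma 2 gives error $O(\Lambda^3T^{-1/n})$.

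## V. Examples

Suppose a solution of $\dot x=F(x)$ stays in a cube on which $\|DF\|\le D$, and is sampled with period $\Delta t$. By Grönwall's inequality, the samples satisfy (2) with $L=e^{D\Delta t}$. Rescaling the cube to $X$ does not change $L$. We apply this to the two systems of [3], with $\Delta t=0.01$.

### A. Pendulum with Negative Damping

For $\dot x_1=x_2$, $\dot x_2=0.01x_2-\sin x_1$, we have $D=1.01$ and $L<1.02$. For trajectories confined to a given square, Theorem 2 gives error $O(\Lambda^6T^{-1/2})$. It needs two bits per snapshot, or three bits per component if the components are quantized separately.

### B. Van der Pol Oscillator

For $\dot x_1=x_2$, $\dot x_2=(1-x_1^2)x_2-x_1$ on $[-3,3]^2$, we have $D=27$ and $L<1.32$. The same word lengths and the same bound apply to trajectories that remain in this square.

## VI. Conclusions

For Lipschitz systems and memoryless quantizers without feedback, the optimal identification exponent takes only two values, and it changes at $b=\log_2L$.

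Several questions remain. We have not treated the case $2^b=L$ or feedback from the decoder. Theorem 4 is a worst-case statement over $\mathcal F_L$, and it is not proved for subclasses with bounded higher derivatives. For componentwise quantizers, the threshold is located only to within two bits. Finally, the estimator of Theorem 2 searches a net exhaustively, and an efficient version would be useful.

## Appendix

### A. Proof of Theorem 2

We first work at one scale $\delta\in[\delta_I,1/2]$. Let $w_t$ be uniform on $[0,\delta)^n$, and define the cell of $y$ at time $t$ by $a_t(y)=\lfloor(y+w_t)/\delta\rfloor$. The quantizer sends $z_t=\chi_t(a_t(x_t))$, where the labels $\chi_t(a)$ are uniform on $\{1,\dots,Q\}$. All shifts and labels are independent.

Since $L<2^b$, we can fix $\gamma\in(0,1/2)$ and an integer $k\ge1$ such that
$$\vartheta:=(1+2\gamma)^n(3L^k)^{n/k}/Q<1 .$$
Put $\eta=\gamma\delta/(2kL^k)$. A *pseudo-orbit* of $g\in\mathcal F_L$ is a sequence in $X$ with $\|y_{t+1}-g(y_t)\|\le\eta$. We say that $g$ *passes* a time window if some pseudo-orbit of $g$ produces the observed words $z_t$ throughout that window. If $g$ is uniformly within $\eta$ of $f$, it always passes, as $y=x$ shows.

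**Lemma 3.** *There are $p_0,C_0>0$ with the following property. Let $g\in\mathcal F_L$, and let $t^*$ be bad for $g$ at scale $\delta$. Suppose a window starts at $t_0\le t^*-C_0\Lambda$ and contains $t^*+1$. Then $g$ fails this window with probability at least $p_0$.*

*Proof. Step 1: covering pseudo-orbits.* A *tube* is a sequence of cubes of radius $\gamma\delta$. The part of such a cube lying in $X$ is covered by at most $(3L^k)^n$ cubes of radius $\gamma\delta/(2L^k)$ with centers in $X$. A pseudo-orbit that starts in one of these small cubes stays, for $k$ steps, within $\gamma\delta/2+kL^k\eta=\gamma\delta$ of the $g$-orbit of its center.

Repeat this every $k$ steps. The $h$-step pseudo-orbits starting in a given cube of radius $\delta$ are then covered by $C(3L^k)^{nh/k}$ tubes. Those starting anywhere are covered by $C\delta^{-n}(3L^k)^{nh/k}$ tubes. None of these tubes depends on the dither.

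*Step 2: classifying pseudo-orbits.* Say that $y$ is *on* at time $t$ if $a_t(y_t)=a_t(x_t)$, and *off* otherwise. If $y$ is on at $t$, then
$$\|y_t-x_t\|<\delta,\qquad \|y_{t+1}-g(x_t)\|\le(L+1)\delta .$$
Since $t^*$ is bad, a pseudo-orbit that is on at $t^*$ is off at $t^*+1$.

Let $\tau$ be the last time in $[t_0,t^*]$ at which $y$ is on, if there is one. Then $y$ is off at $\tau+1$. For a constant $W$ chosen below, call $y$ *recent* if $\tau\ge t^*-W$. Call it *old* otherwise, including when $\tau$ does not exist.

*Step 3: excluding recent pseudo-orbits.* Condition on the shifts and the observed words. The labels of all cells other than the true cells $a_t(x_t)$ remain independent and uniform.

Let $B$ be the following event: for each $\tau\in[t^*-W,t^*]$, no cell at time $\tau+1$ that meets the cube of radius $(L+1)\delta$ around $g(x_\tau)$ has label $z_{\tau+1}$, apart from the true cell. Its conditional probability is at least
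$$p_1=(1-1/Q)^{(W+1)(2L+4)^n}.$$
On $B$, no recent pseudo-orbit produces the observed words.

*Step 4: excluding old pseudo-orbits.* Condition on $B$ as well. The labels remain independent, and each cell other than the true one matches the observed word with probability at most $1/Q$.

For a given tube, let $N_t$ be the number of cells that meet its cube at time $t$. The conditional probability that the tube contains a sequence which is off and matches $z_t$ at each of a given set of times is at most $\prod_t(N_t/Q)$.

Let $Z$ be the sum of these products over two families of tubes:

- for each $\tau<t^*-W$, the tubes starting near $x_\tau$ at time $\tau$, with the product taken over $\tau<t\le t^*$;
- the tubes starting anywhere at time $t_0$, with the product taken over $t_0<t\le t^*$.

Then $Z$ bounds the conditional probability that an old pseudo-orbit produces the observed words, and $Z$ depends only on the shifts. For each tube the $N_t$ are independent, with mean $(1+2\gamma)^n$. Therefore
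$$\mathbb EZ\le C\sum_{h>W}\vartheta^h+C\delta^{-n}\vartheta^{t^*-t_0}\le\frac14$$
when $W$ and $C_0$ are large enough. So $Z\le1/2$ with probability at least $1/2$, and $g$ fails with probability at least $p_1/4$. ∎

**The componentwise quantizer.** Suppose $p=2^{b-1}>L+1$. Use unshifted cells $a=\lfloor x/\delta\rfloor$. Component $j$ sends $a^j\bmod p$ together with a label $\chi_t^j(a^j)$, where these labels are independent fair bits. Take $\eta=c\delta$, with $c\le1$ and $L+2c\le p-1$. We check that Lemma 3 still holds.

Given the cell of $y_t$, each component of $y_{t+1}$ lies in an interval that meets at most $p$ consecutive cells. The observed residues therefore determine the next cell. Hence each starting cell and starting time gives at most one admissible sequence of cells, and this sequence is not random.

Step 2 is unchanged. In Step 3, consider each $\tau\in[t^*-W,t^*]$ for which the sequence starting in the true cell is off at $\tau+1$. Let $B$ require a label mismatch there, in one fixed component where the two cells differ. Then $B$ has probability at least $2^{-W-1}$ and excludes all recent pseudo-orbits.

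Given $B$, a sequence that is off at $h$ times matches all labels with probability at most $2^{-h}$. Thus some old pseudo-orbit survives with probability at most
$$\sum_{h>W}2^{-h}+C\delta^{-n}2^{-(t^*-t_0)}\le\frac12 .$$

**Combining the scales.** Divide time into intervals of length $\ell_0=\lceil C_0\Lambda\rceil$. Give each interval an independent uniform index $i\in\{1,\dots,I\}$, as part of the dither, and quantize it at scale $\delta_i$. A *window of scale $i$* consists of three consecutive complete intervals with index $i$.

Let $\eta_i=c\delta_i$ be the value of $\eta$ at scale $\delta_i$, and fix a smallest $\eta_i$-net of $\mathcal F$. Let $g_i$ be its first element that passes all windows of scale $i$. Such an element always exists.

Suppose a net element $g$ has more than $D$ bad times at scale $\delta_i$. Then at least $(D/\ell_0-3)/3$ disjoint triples of consecutive intervals have a bad time in their middle interval. By Lemma 3, each triple rejects $g$ with probability at least $p_0I^{-3}$, independently of the others.

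For $D=C\Lambda^4(H(\eta_i)+\Lambda)$, it follows that $g$ passes all windows with probability at most $e^{-H(\eta_i)}T^{-2}$. By a union bound, with probability at least $1-1/T$ no $g_i$ has more than its corresponding $D$ bad times. Lemma 2 and the bound $\mathcal E(\hat f)\le1$ now give (3). ∎

### B. Proofs of Propositions 1 and 2

**Lemma 4.** *Let $\lambda>1$ and let $P$ be large. There are points $p_1,\dots,p_P\in[1/4,3/4]^n$, at mutual distance at least $cP^{-1/n}$, such that the map $p_t\mapsto p_{t+1}$ is $\lambda$-Lipschitz. If $n\ge2$ or $\lambda>2$, this holds with $p_{P+1}=p_1$. The constants may depend on $\lambda$.*

*Proof.* Let $n\ge2$. For even $k$, take a Hamiltonian cycle of the grid $\{1,\dots,k\}^n$ and round its corners with arcs of radius $1/4$. This gives a closed unit-speed curve $\gamma$ of length comparable to $k^n$. Its derivative is $C$-Lipschitz, and
$$\|\gamma(\tau)-\gamma(\tau')\|\ge c\min\{1,|\tau-\tau'|\},$$
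where $|\tau-\tau'|$ is distance along the curve.

Sample $P$ equally spaced points, with step $h$. The increments $\gamma(\tau+h)-\gamma(\tau)$ at two of these points differ by at most
$$Ch\min\{1,|\tau-\tau'|\}\le C'h\,\|\gamma(\tau)-\gamma(\tau')\| .$$
Choose $k$ comparable to $P^{1/n}$ so that $h$ is bounded below and $C'h\le\lambda-1$. Then rescale by $1/(2k)$ and translate.

For $n=1$, equally spaced points prove the first claim. If $\lambda>2$, put $c_1=\lambda-\lambda/(\lambda-1)>0$, and take increasing points with gaps
$$d_t=p_{t+1}-p_t=\max\{\lambda^{t+1-P},\,c_1/P\},\qquad t<P.$$
Then $d_{t+1}\le\lambda d_t$, which handles all pairs not involving $p_P$. Also $\sum_td_t\le\lambda=\lambda d_{P-1}$, which handles the remaining pairs. Rescale by $1/(2\lambda)$ and translate. ∎

Let $\lambda<L$, and let $d=cP^{-1/n}$ be the separation in Lemma 4. Moving each point by at most $c_0d$ raises the Lipschitz constant to at most $(\lambda+2c_0)/(1-2c_0)$. For small $c_0$ this is at most $L$, so Lemma 1 applies. Let $e_1$ be the first coordinate vector.

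*Proof of Proposition 1.* Take $P=T+1$ and $x_t=p_{t+1}$. For each odd $t$, move $x_t$ by $c_0d\,\theta_tQ^{-8}e_1$, where the $\theta_t$ are independent and uniform on $\{1,\dots,Q^8\}$.

For any fixed dither, $\sum_t\mathrm{MI}(\theta_t;z)\le(T+1)\log Q$. The average of these mutual informations is thus at most $3\log Q$. By Fano's inequality, any rule misidentifies at least half of the $\theta_t$ in expectation.

Apply this to the rule that selects the candidate for $x_t$ nearest to $\hat f(x_{t-1})$, noting that $x_{t-1}$ is not random. Each mistake costs at least $c_0dQ^{-8}/2$. ∎

*Proof of Proposition 2.* Take $\lambda\in(2,L)$ and a periodic orbit from Lemma 4, with $P$ even and comparable to $T^{n/(n+1)}$. Move $p_{2j}$ by $c_0d\,\theta_je_1$, where the $\theta_j$ are independent fair bits.

Use the same dither for both values of $\theta_j$. Each visit to $p_{2j}$ then gives different words with probability at most $c_0d/\epsilon$. There are at most $T/P+2$ visits, and $(T/P+2)d\le C$. For small $c_0$, the two laws of the data are therefore within total variation distance $1/2$.

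Hence every rule misidentifies $\theta_j$ with probability at least $1/4$. For the rule that selects the candidate nearest to $\hat f(p_{2j-1})$, a mistake costs at least $c_0d/2$ at each visit to $p_{2j-1}$. The expected error is thus at least a constant times $d$, which is comparable to $T^{-1/(n+1)}$. ∎

### C. Proof of Theorem 4

We construct a random trajectory whose law does not depend on the dither. It is then enough to bound the average error for each fixed $\omega$.

The trajectory consists of blocks. Each block brings a random address to a coarse scale while random keys conceal it. The system then displays, for one step, an unknown bit attached to that address.

**Step 1: parameters.** Fix $\lambda\in(2^b,L)$. Then $\lambda>2$ and $r=\log_\lambda2^b<1$. Put $S=2^m$, $\rho=\Lambda^{-2}$ and $J=\lceil\log\Lambda/\log(1/r)\rceil$. Define
$$k_1=1+\lceil5\log_\lambda T\rceil,\qquad A_j=2^{bk_j}\Lambda^2,\qquad k_{j+1}=1+\lceil\log_\lambda(\Lambda^3A_j)\rceil .$$
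We have $k_{j+1}\le rk_j+C\log\Lambda$, and so $k_j\le r^{j-1}k_1+C\log\Lambda$. This contraction is where the hypothesis $2^b<L$ is used. It gives
$$\ell:=2+\sum_{j=1}^Jk_j\le C\Lambda,\qquad A_J\le\Lambda^C .$$

There are $N=\lceil(T+1)/\ell\rceil$ blocks of length $\ell$. Extend the quantizer arbitrarily to the end of the last block. Put
$$\Gamma=QS(5S)^J,\qquad M=\big\lceil(50NQS^2\Gamma)^{1/(2n)}\big\rceil,\qquad \sigma=\frac{\rho}{\Lambda^6A_JM}.$$

There is a constant $C_1$ with $50QS^2\Gamma\le\Lambda^{C_1(m+1)}$. If $\Lambda^{C_1(m+1)}>\sqrt T$, the theorem follows from Proposition 1 with $C=2C_1$. We may therefore assume the opposite. Then
$$m\le\Lambda,\qquad M\le T,\qquad \sigma\ge\rho T^{-2},\qquad QS\Gamma/N\le C\Lambda T^{-1/2}. \tag{4}$$

**Step 2: the trajectory.** Let $\mathbb G_p=\{0,1/p,\dots,1-1/p\}^n$. The following variables are independent and uniform.

Two families are shared by all blocks:

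- bits $\theta_\mu\in\{0,1\}$, for $\mu\in\mathbb G_M$;
- offsets $\xi_{j,h}(\kappa)\in[0,1]^n$, for $j\le J$, $h\le k_j$ and $\kappa\in\mathbb G_{A_j}$.

Each block also has its own:

- address $\mu\in\mathbb G_M$;
- tag $\nu\in\mathbb G_{T^3}$;
- keys $\kappa_j\in\mathbb G_{A_j}$, for $j\le J$.

Write $u=(\mu,\nu)$. Within a block, define the following points of $[0,1]^n$:
$$u_J=\mu+\frac{\nu}{\Lambda^3M},\qquad u_{j-1}=\kappa_j+\frac{u_j}{\Lambda^3A_j},\qquad U_{j,h}=u_{j-1}+\frac{\xi_{j,h}(\kappa_j)}{\Lambda A_j}.$$

Take a cycle $p_1,\dots,p_\ell$ from Lemma 4. The state at position $t$ of a block is $p_t+v_t$. The displacements $v_t\in[0,\rho]^n$ are, in order:

- *Stage $j$*, for $j=1,\dots,J$: the $k_j$ values $\rho\lambda^{h-k_j}U_{j,h}$, $h=1,\dots,k_j$.
- *Query*: the value $\rho\,u_J/(\Lambda^3A_J)$.
- *Reply*: the value $\sigma(2\theta_\mu\mathbf 1+\nu)$, where $\mathbf 1=(1,\dots,1)$.

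**Step 3: admissibility.** We verify (2) when the $N$ tags are distinct. This fails with probability at most $N^2T^{-3n}\le1/T$.

First take two times at different positions in their blocks. Their centers $p_t$ are at least $c/\Lambda$ apart, and the displacements are at most $\Lambda^{-2}$. The ratio of distances in (2) is therefore at most $\lambda+O(1/\Lambda)\le L$.

Now take the same position in two blocks, and mark the second block with primes. We have
$$(1-2/\Lambda)\|u_{j-1}-u'_{j-1}\|\le\|U_{j,h}-U'_{j,h}\|\le(1+2/\Lambda)\|u_{j-1}-u'_{j-1}\|, \tag{5}$$
$$\|u_j-u_j'\|\le\Lambda^3A_j\|u_{j-1}-u'_{j-1}\| . \tag{6}$$
Indeed, if $\kappa_j=\kappa_j'$, the offsets cancel and (6) is an equality. Otherwise $\|u_{j-1}-u'_{j-1}\|\ge(1-\Lambda^{-3})/A_j$, which gives both estimates. There are four kinds of transition to check.

- *Within a stage.* By (5), the ratio is at most $\lambda+O(1/\Lambda)$.
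- *From a stage to the next stage or to the query.* By (5), (6) and $\lambda^{1-k_{j+1}}\le1/(\Lambda^3A_j)$, the ratio is at most $1+O(1/\Lambda)$.
- *From query to reply.* If $\mu=\mu'$, the distance is preserved. Otherwise the query states are at least $(\Lambda^3-1)\sigma$ apart, and the reply states are at most $3\sigma$ apart.
- *From reply to the next block.* Distinct tags make the reply states at least $\sigma T^{-3}\ge\rho T^{-5}$ apart. Their successors are at most $\rho\lambda^{1-k_1}\le\rho T^{-5}$ apart.

By Lemma 1, the sequence is a trajectory of a map in $\mathcal F_L$.

**Step 4: the keys conceal the address.** We give the decoder some extra information. In a given block, let $Y_j$ consist of the words sent during stage $j$ and the memory state after that stage. It takes at most $SQ^{k_j}$ values.

Let $V$ consist of $Y_1,\dots,Y_J$, the query word, and the memory state after the query. Let $V'$ consist of the reply word and the final memory state. Put $O=(V,V')$.

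**Lemma 5.** *With probability at least $1-1/T$ over the offsets $\xi$, the following holds for every block and every incoming memory state $s$:*
$$\sum_v\max_u\mathbb P(V=v\mid u,s,\xi)\le\Gamma. \tag{7}$$

*Proof.* Fix a block, a stage $j$, a memory state $s$ at the start of that stage, and a value of $u_j$. If the key is $\kappa$, then
$$U_{j,h}=\kappa+\frac{\zeta_h}{\Lambda A_j},\qquad\zeta_h=\xi_{j,h}(\kappa)+\Lambda^{-2}u_j .$$
Each $\zeta_h$ is uniform on a unit cube contained in $[0,1+\Lambda^{-2}]^n$. The joint law of $\zeta_1,\dots,\zeta_{k_j}$ is therefore at most $(1+\Lambda^{-2})^{nk_j}\le2$ times the law of independent uniform points in that larger cube.

Let $\bar P_j(\cdot\mid s)$ be the law of $Y_j$ when the $\zeta_h$ have the latter distribution and $\kappa$ is uniform. It does not depend on $u_j$.

For a value $y$, let $D$ be the number of keys $\kappa$ that produce $Y_j=y$. Different keys use independent offsets. So $D$ is a sum of independent indicators, and $\mathbb ED\le2A_j^n\bar P_j(y\mid s)$. Since $\mathbb Ee^{D}\le e^{2\mathbb ED}$, we have $D\le2\,\mathbb ED+\Lambda^2$ except with probability $e^{-\Lambda^2}$.

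By (4) and $\ell\le C\Lambda$, there are at most $e^{C\Lambda}$ choices of the block, $j$, $s$, $u_j$ and $y$. Also $A_j^n\ge Q^{k_j}\Lambda^2$. With probability at least $1-1/T$, all these choices therefore satisfy
$$\mathbb P(Y_j=y\mid u_j,s,\xi)\le\psi_j(y\mid s):=4\bar P_j(y\mid s)+Q^{-k_j}. \tag{8}$$
Note that $\sum_y\psi_j(y\mid s)\le4+S\le5S$.

Now fix $y_1,\dots,y_J$. These values, together with the block's incoming state, specify the memory state $s^{(j)}$ at the start of each stage. The indicator of $\{Y_1=y_1,\dots,Y_J=y_J\}$ is a product whose $j$th factor depends only on $u$ and $\kappa_j,\dots,\kappa_J$. Average over $\kappa_1$, then over $\kappa_2$, and so on, using (8) each time. This gives
$$\mathbb P(Y_1=y_1,\dots,Y_J=y_J\mid u,s,\xi)\le\prod_{j=1}^J\psi_j(y_j\mid s^{(j)}).$$
The right side does not depend on $u$. Summing it over $y_J$, then over $y_{J-1}$, and so on gives at most $(5S)^J$. The query contributes at most a further factor $QS$. ∎

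From now on, fix offsets for which (7) holds. Since $V'$ takes at most $QS$ values, we also have
$$\sum_o\max_u\mathbb P(O=o\mid u,s,\theta)\le QS\Gamma. \tag{9}$$

**Step 5: little is learned about $\theta$.** Fix block $i$ and an incoming state $s$. Let $P_i(\cdot\mid\theta,s)$ be the law of its record $O_i$. Let $\bar P_i(\cdot\mid s)$ be the average of this law over uniform $\theta$.

The joint law of $(u,V)$ does not depend on $\theta$. Write $\pi(\mu\mid v)$ for the posterior of the address given $V=v$. The reply depends on $\theta$ only through $\theta_\mu$. Hence
$$F_{v'}(\theta):=\mathbb P(V'=v'\mid V=v,\theta)=\sum_\mu F_{v',\mu}(\theta_\mu),\qquad0\le F_{v',\mu}\le\pi(\mu\mid v).$$
The summands are independent under uniform $\theta$, so
$$\operatorname{Var}F_{v'}\le\sum_\mu\mathbb EF_{v',\mu}^2\le\max_\mu\pi(\mu\mid v)\ \mathbb EF_{v'} .$$

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, sum over the at most $QS$ values of $v'$, and use (7):
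$$\mathbb E_\theta\,\mathrm{KL}\big(P_i(\cdot\mid\theta,s)\,\big\|\,\bar P_i(\cdot\mid s)\big)\le QS\sum_v\max_\mu\mathbb P(V=v,\mu)\le\frac{QS\Gamma}{M^n}.$$

Given $\theta$, the record $O_i$ depends on earlier records only through its incoming state, and that state is part of $O_{i-1}$. In the chain rule, use $\bar P_i(\cdot\mid s)$ as the reference law for $O_i$. Then bound the divergence at the actual incoming state by the sum over all $S$ states. This yields
$$\mathrm{MI}(\theta;O_1,\dots,O_N)\le\frac{NQS^2\Gamma}{M^n}\le\frac{M^n}{50}. \tag{10}$$

**Step 6: the prediction error.** For each $u=(\mu,\nu)$, evaluate $\hat f$ at the query state determined by $u$. Let $\hat\theta(u)\in\{0,1\}$ select the nearer of the two possible reply states, and put $e(u)=\mathbf 1\{\hat\theta(u)\ne\theta_\mu\}$. The two reply states are $2\sigma$ apart. So the prediction error at the query of block $i$ is at least $\sigma e(u^{(i)})$, where $u^{(i)}$ is that block's value of $u$.

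Let $\pi_0$ be the uniform law of $u$. For fixed $u$, Pinsker's inequality gives
$$\mathbb E\,e(u)\ge\frac12-\sqrt{\mathrm{MI}(\theta_\mu;O_1,\dots,O_N)/2}.$$
The bits $\theta_\mu$ are independent, so these mutual informations sum over $\mu$ to at most the left side of (10). Jensen's inequality then gives
$$\mathbb E\int e\,d\pi_0\ge\frac12-\frac1{10}=\frac25. \tag{11}$$

It remains to pass from $\pi_0$ to the points actually visited, which are correlated with the data. Let $\pi_i$ be the law of $u^{(i)}$ given $\theta$ and all the records. Later records depend on block $i$ only through its final memory state. Hence $\pi_i$ is also the law of $u^{(i)}$ given $(\theta,O_1,\dots,O_i)$.

Moreover, $u^{(i)}$ is independent of $(\theta,O_1,\dots,O_{i-1})$. The functions $\phi_i=d\pi_i/d\pi_0-1$ are therefore martingale differences in $L^2(\pi_0)$. Conditionally on $\theta$ and the earlier records, (9) gives
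$$1+\mathbb E\|\phi_i\|_{L^2(\pi_0)}^2=\sum_o\sum_u\pi_0(u)\frac{\mathbb P(o\mid u)^2}{\mathbb P(o)}\le\sum_o\max_u\mathbb P(o\mid u)\le QS\Gamma .$$

The function $e$ is determined by $\theta$ and the records, and $0\le e\le1$. Orthogonality of the $\phi_i$, together with (4) and (11), gives
$$\mathbb E\,\frac1N\sum_{i=1}^Ne(u^{(i)})=\mathbb E\int e\,\Big(1+\frac1N\sum_{i=1}^N\phi_i\Big)d\pi_0\ge\frac25-\sqrt{\frac{QS\Gamma}N}=\frac25-o(1).$$

Finally, discard the offsets that violate (7) and the event that two tags coincide. Together these have probability at most $2/T$. At most one query falls outside the times $0,\dots,T-1$. Averaging over $\omega$, we conclude that some $f\in\mathcal F_L$ and $x_0\in X$ satisfy
$$\mathbb E\,\mathcal E(\hat f)\ge\frac{\sigma}{3\ell}\ge\frac{\Lambda^{-C}}{M}\ge T^{-1/(2n)}\Lambda^{-C(m+1)} .$$
This proves Theorem 4. ∎
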